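# The Invariance Time of the Geometric Scattering Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The windowed geometric scattering transform of a graph signal becomes permutation invariant as its window widens. We ask how wide the window has to be. For the energy-preserving diffusion wavelets of Perlmutter, Tong, Gao, Wolf, and Hirn, we determine the required diffusion time on every weighted graph, up to universal constants. Apart from the relaxation time, it depends only on how nearly a *nonnegative* vector can be an eigenvector of the Laplacian with a nonzero eigenvalue. Its order is at least $\log\log n$ and at most the log-Sobolev time. On $d$-regular Ramanujan graphs with $n$ vertices it has order $\log d+\log\log n$, so that for fixed $d$ the transform is invariant long before the random walk has mixed. Changing the weight of one edge by a constant factor can raise it to order $\log n$. The same nonnegative vectors control how many layers are needed to capture the energy of a signal.

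## 1 Introduction

Mallat's scattering transform [2] models a convolutional network by alternating wavelet filters with a pointwise modulus and averaging each resulting signal over a window. The window determines how much spatial information is kept. Several authors have adapted this construction to graphs [1, 3, 4, 5], where permutations of the vertices take the place of translations.

Perlmutter, Tong, Gao, Wolf, and Hirn [1] introduced a tight frame $\mathcal W^{(1)}_J$ made of square roots of polynomials in a diffusion matrix. When this matrix is the transition matrix of the lazy random walk, their windowed transform conserves energy and becomes permutation invariant as $J\to\infty$. Their estimate takes effect once the diffusion time $2^J$ has order $t_{\rm rel}\log(1/\pi_{\min})$. Here $t_{\rm rel}$ is the relaxation time of the walk and $\pi_{\min}$ is its smallest stationary probability. This is also the textbook upper bound for the mixing time of the walk.

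In this paper, we ask what the mixing time of the *network* is. Each layer releases some energy through the window, and the output is invariant only if most of the energy has spread over the graph before it is released. What can prevent this is a nonnegative approximate eigenvector with a nonzero frequency. The wavelets nearly rescale such a vector, and the modulus leaves it alone. We prove that this and the spectral gap are the only obstructions.

### 1.1 Preliminaries

Let $G$ be a weighted, connected graph with $n\ge3$ vertices, adjacency matrix $A$, and degree matrix $D$. Let $\pi$ be the probability measure proportional to the degrees, and set
$$K=\tfrac12(I+D^{-1}A),\qquad L=I-K,\qquad \langle x,y\rangle=\sum_v\pi(v)x(v)y(v),\qquad Ex=\langle x,\mathbf 1\rangle .$$
Up to a normalization of the norm, this is the case $\mathbf K=\mathbf P^T$, $\mathbf M=\mathbf D^{1/2}$ of [1], for which invariance is proved there. Signals are real. The constant $C$ and the constants in $\lesssim$ and $\asymp$ are universal unless we say otherwise. Powers of two include $1$.

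The matrix $K$ is self-adjoint, with eigenvalues $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$. Put $t_{\rm rel}=(1-\lambda_1)^{-1}$. Since $\operatorname{tr}K\ge n/2$, we have $\lambda_1\ge1/4$. As $1-u\ge e^{-2u}$ on $[0,3/4]$, it follows that
$$e^{-2s/t_{\rm rel}}\le\lambda_1^s\le e^{-s/t_{\rm rel}}\qquad(s\ge0).\tag{1.1}$$
For integers $s\ge0$, we write
$$X_s(f)=\langle K^sf,f\rangle,\qquad Y_s(f)=X_s(f)-(Ef)^2 .$$
The spectral theorem and the entrywise inequality $K\ge I/2$ give
$$0\le Y_{s+k}(f)\le\lambda_1^kY_s(f),\qquad X_s(|f|)\ge X_s(f),\qquad X_1(|f|)\ge\tfrac12\|f\|^2.\tag{1.2}$$

Let $p_0(t)=1-t$, let $p_j(t)=t^{2^{j-1}}-t^{2^j}$ for $j\ge1$, and let $q_j=p_j^{1/2}$. For $J\geq 0$, the frame $\mathcal W^{(1)}_J$ consists of
$$\Psi_j=q_j(K)\quad(0\le j\le J),\qquad \Phi_J=K^{2^{J-1}}.$$
The squares of these matrices sum to $I$. Let $\mathcal P_J$ be the set of finite paths $\mathbf p=(j_1,\dots,j_m)$ with entries in $\{0,\dots,J\}$, and write $|\mathbf p|=m$. The propagated signals and the windowed and non-windowed scattering coefficients are
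$$U[\mathbf p]x=\big|\Psi_{j_m}\cdots|\Psi_{j_1}x|\cdots\big|,\qquad S_J[\mathbf p]x=\Phi_JU[\mathbf p]x,\qquad \overline S[\mathbf p]x=E\,U[\mathbf p]x,$$
with $U[\emptyset]x=x$. We write $U_Jx$, $S_Jx$, and $\overline S_Jx$ for these families over $\mathcal P_J$, with their $\ell^2$ norms. Tightness of the frame gives
$$\sum_{|\mathbf p|=N}\|U[\mathbf p]x\|^2+\sum_{|\mathbf p|<N}\|S_J[\mathbf p]x\|^2=\|x\|^2.\tag{1.3}$$
If $f\ge0$, then $\|\Phi_Jf\|^2\ge(Ef)^2\ge\pi_{\min}\|f\|^2$. Hence, as shown in [1],
$$\|U_Jx\|^2\le(1+\pi_{\min}^{-1})\|x\|^2,\qquad \|\overline S_Jx\|\le\|S_Jx\|=\|x\|.\tag{1.4}$$

### 1.2 Previous work on invariance and energy decay

Zou and Lerman [3] proved approximate permutation invariance for wavelets built from the unnormalized Laplacian, with a bound containing the factor $\sqrt{n+2}$. They also obtained the energy decay rate $1-2/n$ per layer. The corresponding results of [1] have the factor $(1+\pi_{\min}^{-1})^{1/2}$ and the rate $1-\pi_{\min}$. Invariance theorems have also been proved on manifolds [6] and on measure spaces [7], and the difficulty of bounding $\|U_Jx\|$ at infinite depth is pointed out in [6]. Koke and Kutyniok [8] proved energy decay for general graph filters, at a rate set by the smallest entry of a positive eigenvector. We know of no previous work that identifies the scale at which invariance sets in.

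The fact that the modulus increases correlations against nonnegative kernels, as in (1.2), is standard. Versions of it underlie the Euclidean results on energy decay [2, 9, 10, 11]. Our use of a convex function of the energy fractions is modeled on the purification argument for quantum trajectories of Maassen and Kümmerer [12]. Lemma 4.3 is in the spirit of the Alon–Boppana bound [14]. Its proof uses the familiar passage from vertices to nonbacktracking edges (see, e.g., [15]).

### 1.3 Organization, contributions, and summary of main results

Section 2 contains the definitions, Section 3 the general theorems, and Section 4 the applications. Section 5 lists some open questions, and the proofs are in the appendices.

- **Section 2:** We define the invariance time $t_{\rm inv}(\varepsilon)$ and a graph parameter $t_+$ which makes no reference to scattering.
- **Section 3:** Theorem 3.1 shows that $t_{\rm inv}(\varepsilon)\asymp t_++t_{\rm rel}\log(1/\varepsilon)$. Proposition 3.4 shows that the transition to invariance is abrupt when $t_+\gg t_{\rm rel}$. Theorem 3.6 bounds the effective depth from above and below.
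- **Section 4:** Theorem 4.1 places the invariance time between $\log\log n$ and the log-Sobolev time. Theorem 4.2 determines its order on Ramanujan graphs, and Proposition 4.4 shows that it is sensitive to a single edge.

#### 1.3.1 Contributions

- The invariance bounds of [1, 3] multiply the error of the low-pass filter by a worst-case bound on $\|U_Jx\|$. For $\mathcal W^{(1)}_J$, we obtain upper and lower bounds on the required diffusion time which match on every graph.
- On Ramanujan graphs and random regular graphs of fixed degree, the sufficient diffusion time drops from $O(\log n)$ to the optimal $O(\log\log n)$. The number of layers sufficient for all $J$ drops from $O(n)$ to $O(\log^8n)$.

## 2 The Invariance Time and Nonnegative Quasimodes

The signals fixed by all permutations are the constants. We therefore measure the failure of invariance by the squared distance from $S_Jx$ to the families of constant signals:
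$$\delta_J(x)=\sum_{\mathbf p\in\mathcal P_J}\big\|S_J[\mathbf p]x-(\overline S[\mathbf p]x)\mathbf 1\big\|^2,\qquad \delta_J=\sup_{\|x\|=1}\delta_J(x).$$
By orthogonality and (1.4),
$$\delta_J(x)=\sum_{\mathbf p\in\mathcal P_J}Y_{2^J}(U[\mathbf p]x)=\|x\|^2-\|\overline S_Jx\|^2.\tag{2.1}$$
Thus $\delta_J$ is also the largest fraction of energy that the non-windowed transform can miss. Since $\mathcal P_J\subset\mathcal P_{J+1}$, it is nonincreasing in $J$. We define the **invariance time** by
$$t_{\rm inv}(\varepsilon)=\min\{2^J:J\ge0,\ \delta_J\le\varepsilon\},\qquad t_{\rm inv}=t_{\rm inv}(1/4).$$

The next proposition connects $\delta_J$ to the invariance theorem of [1], which is recovered by combining its two upper bounds.

**Proposition 2.1.** *For a permutation $\Pi$, let $S_J'$ be the transform on $\Pi(G)$. Then*
$$\|S_J'\Pi x-S_Jx\|^2\le\|\Pi-I\|^2\delta_J(x),\qquad \max_\Pi\|S_J'\Pi x-S_Jx\|^2\ge\delta_J(x).$$
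*Moreover,*
$$\lambda_1^{2^J}\le\delta_J\le(1+\pi_{\min}^{-1})\lambda_1^{2^J}.\tag{2.2}$$

On a regular graph $\|\Pi-I\|\le2$, so the worst squared permutation error lies between $\delta_J(x)$ and $4\delta_J(x)$.

The only nonnegative eigenvectors of $L$ are the constants. We now quantify how close any other nonnegative vector comes to being one.

**Definition 2.2.** For $0<\gamma\le1$, let
$$\theta(\gamma)=\min_{f\ge0,\ \|f\|=1}\frac{\|(L-\gamma I)f\|}{\gamma}.$$
We call a minimizer a *nonnegative quasimode* at frequency $\gamma$, and we set
$$\theta_*=\inf_{0<\gamma\le1}\theta(\gamma),\qquad t_+=\sup_{0<\gamma\le1}\frac1\gamma\log\frac1{\theta(\gamma)}.$$

Taking $f=\mathbf 1$ shows that $\theta(\gamma)\le1$. To motivate $t_+$, note that a quasimode should keep its shape for a number of layers polynomial in $1/\theta(\gamma)$. Each of those layers releases a fraction $(1-\gamma)^{2^J}$ of its energy. The two effects balance when $2^J$ has order $\gamma^{-1}\log(1/\theta(\gamma))$.

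**Lemma 2.3.** *Let $f$ be a nonnegative quasimode at frequency $\gamma$, and let $\theta=\theta(\gamma)$.*

1. *We have $\sqrt{\pi_{\min}}\le Ef\le\theta$ and $\langle Lf,f\rangle\le2\gamma$.*
2. *If $\theta\le1/4$, then $\gamma\le2/3$.*
3. *If $\theta<1$, then $\gamma\ge1/(2t_{\rm rel})$. In particular, $t_+\le2t_{\rm rel}\log(1/\theta_*)<\infty$.*

Proposition 2.1 and Lemma 2.3 are proved in Appendix A.

## 3 Bounds for the Geometric Scattering Transform

### 3.1 Permutation Invariance

Our main result is the following.

**Theorem 3.1 (Invariance Time).** *For every weighted, connected graph with $n\ge3$ vertices and every $0<\varepsilon\le1/2$,*
$$t_{\rm inv}(\varepsilon)\asymp t_++t_{\rm rel}\log(1/\varepsilon).$$

It follows from the next two theorems. The first replaces the factor $1+\pi_{\min}^{-1}$ in (2.2) by a universal constant, at the price of a delay of order $t_++t_{\rm rel}$.

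**Theorem 3.2 (Invariance for Wide Windows).** *Let $\tau$ be the least power of two with $\tau\ge32t_++2t_{\rm rel}$. If $2^J\ge2\tau$, then*
$$\delta_J\le C\lambda_1^{2^J-2\tau}.$$

**Theorem 3.3 (Failure of Invariance for Narrow Windows).** *If $0<\gamma\le 1$ and $2^J\le\frac1{8\gamma}\log\frac1{\theta(\gamma)}$, then*
$$\delta_J\ge1-210\sqrt{\theta(\gamma)}.$$

These are proved in Appendices C and D. The main difficulty in Theorem 3.2 is that a signal may pass through about $\log t_{\rm rel}$ frequency bands, and the bound must not depend on their number.

*The proof of Theorem 3.1.* We may assume that $C\ge1$ in Theorem 3.2. Together with (1.1), that theorem gives $t_{\rm inv}(\varepsilon)\le4\tau+2t_{\rm rel}\log(C/\varepsilon)$, which is the upper bound.

By (2.2) and (1.1), $t_{\rm inv}(\varepsilon)\ge\frac12t_{\rm rel}\log(1/\varepsilon)$. Now fix $\gamma$. If $\theta(\gamma)<420^{-2}$, then Theorem 3.3 gives $\gamma^{-1}\log(1/\theta(\gamma))\le8t_{\rm inv}(\varepsilon)$. Otherwise, Lemma 2.3 gives $\gamma^{-1}\log(1/\theta(\gamma))\le4t_{\rm rel}\log420\lesssim t_{\rm inv}(\varepsilon)$. Taking the supremum over $\gamma$ shows that $t_+\lesssim t_{\rm inv}(\varepsilon)$. ∎

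When $t_+$ dominates $t_{\rm rel}$, the network has an analogue of the cutoff phenomenon for Markov chains. The proof is in Appendix E.

**Proposition 3.4 (Cutoff).** *For every $J\ge0$,*
$$(1-\delta_J)\,\delta_{J+1}\le\lambda_1^{2^J}\delta_J.$$
*If $t_+/t_{\rm rel}\to\infty$ along a sequence of graphs and $0<\varepsilon<1/2$ is fixed, then eventually at most one $J$ satisfies $\varepsilon<\delta_J\le1-\varepsilon$.*

**Remark 3.5.** The term $t_+$ does not arise for the polynomial frame $\mathcal W^{(2)}_J=\{p_j(K),K^{2^J}\}$ of [1], because that frame dissipates energy. Indeed,
$$\sum_{j\le J}p_j(t)^2\le\max_{j\le J}p_j(t)\le\max\{1-t,\tfrac14\}\le1-\tfrac34t.$$
By (1.2), a nonnegative signal then passes at most $5/8$ of its energy to the next layer. Hence $\|U_Jx\|^2\le\frac{11}3\|x\|^2$, and the analogue of $\delta_J$ lies between $\lambda_1^{2^{J+1}}$ and $\frac{11}3\lambda_1^{2^{J+1}}$.

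### 3.2 Energy Decay

We define the effective depth of the network by $\mathcal D=\sup_J\sup_{\|x\|=1}\|U_Jx\|^2$. The layer energies are nonincreasing, so layer $m$ holds at most $\mathcal D/(m+1)$ of the input energy. Iterating this bound gives, for all $J$,
$$\sum_{|\mathbf p|=m}\|U[\mathbf p]x\|^2\le2^{-\lfloor m/\lceil2\mathcal D\rceil\rfloor}\|x\|^2.$$
The next theorem is also proved in Appendix E.

**Theorem 3.6 (Effective Depth).** *We have*
$$\frac1{18\,\theta_*}\le\mathcal D\le\frac{C\log(2t_{\rm rel})}{\theta_*^4}.$$

## 4 Comparison with the Random Walk

### 4.1 General Graphs

Let $t_{\rm LS}$ be the log-Sobolev time, that is, the least constant such that $E(f^2\log f^2)\le t_{\rm LS}\langle Lf,f\rangle$ whenever $\|f\|=1$. It is known [13] that $t_{\rm LS}\ge2t_{\rm rel}$ on every graph, and that $t_{\rm LS}=2t_{\rm rel}=2N$ on the hypercube $\{0,1\}^N$.

**Theorem 4.1 (Universal Bounds).** *For every weighted, connected graph with $n\ge3$,*
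$$t_{\rm rel}+\log\log n\lesssim t_{\rm inv}\lesssim t_{\rm LS}.$$
*If $G$ is simple and unweighted with minimum degree $d_{\min}$, then also $t_{\rm inv}\gtrsim\log d_{\min}$.*

The proof is in Appendix F. On the hypercube, the theorem gives $t_{\rm inv}\asymp N$, whereas the walk mixes in time of order $N\log N$.

### 4.2 Ramanujan Graphs

The lower bound $\log\log n$ is attained by optimal expanders.

**Theorem 4.2 (Ramanujan Graphs).** *Let $G$ be a simple, connected, $d$-regular graph with $d\ge3$. Suppose that the second largest eigenvalue of $A$ is at most $2\sqrt{d-1}+(1600\log^2n)^{-1}$. Then*
$$t_{\rm inv}\asymp\log d+\log\log n\qquad\text{and}\qquad\mathcal D\le Cd^4\log^8n.$$

The hypothesis holds for every Ramanujan graph. For fixed $d\ge3$, it also holds for a uniformly random $d$-regular graph with probability tending to one. Indeed, Huang and Yau [17] showed that with such probability the second eigenvalue is at most $2\sqrt{d-1}+n^{-c}$ for some $c>0$.

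For fixed $d$, a window containing only $(\log n)^{O(1)}$ vertices therefore produces an output most of whose energy is constant across the entire graph. The key estimate holds on every regular graph, with no assumption on girth or expansion.

**Lemma 4.3.** *If $G$ is simple and $d$-regular with $d\ge3$, then every $f\ge0$ satisfies*
$$\big\|\big(Af-2\sqrt{d-1}\,f\big)_+\big\|\ge\frac{\|f\|}{800\log^2n}.$$

Lemma 4.3 and Theorem 4.2 are proved in Appendix G. Our last result, proved in Appendix H, applies for instance to the graphs of Lubotzky, Phillips, and Sarnak [16], which are Ramanujan and have logarithmic girth.

**Proposition 4.4 (Sensitivity to One Edge).** *For each $d\ge3$ there is $w=w(d)>1$ with the following property. Let $G$ be as in Theorem 4.2, with girth at least $c_0\log n$, and let $\widetilde G$ be obtained by giving any one edge the weight $w$. Then $t_{\rm inv}(\widetilde G)\asymp\log n$, with constants depending only on $d$ and $c_0>0$.*

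This reweighting changes $t_{\rm rel}$, $t_{\rm LS}$, and $\pi_{\min}$ by bounded factors. The orders of these quantities therefore do not determine the order of $t_{\rm inv}$. The following table collects our examples, up to constants.

| Graph | $t_{\rm rel}$ | Bound on $t_{\rm inv}$ from [1] | $t_{\rm inv}$ |
|---|---|---|---|
| Complete graph | $1$ | $\log n$ | $\log n$ |
| Hypercube | $\log n$ | $\log^2n$ | $\log n$ |
| Ramanujan or random regular, fixed degree | $1$ | $\log n$ | $\log\log n$ |
| $\widetilde G$ of Proposition 4.4 | $1$ | $\log n$ | $\log n$ |

## 5 Future Work

We have determined, up to constants, the diffusion time at which tight geometric scattering becomes permutation invariant. Our constants are far from optimized, and one could try to locate the cutoff exactly for particular graphs. The two exponents in Theorem 3.6 do not match, so the precise depth needed on Ramanujan graphs remains open. Finally, our proofs use that $K$ is entrywise nonnegative. It would be interesting to find a substitute for $t_+$ for those spectral functions in [1] which do not have this property.

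## Appendix A. The Proofs of Proposition 2.1 and Lemma 2.3

*The proof of Proposition 2.1.* The transform is equivariant [1], so $S_J'\Pi x=\Pi S_Jx$. For any signal $y$, we have $(\Pi-I)y=(\Pi-I)(y-(Ey)\mathbf 1)$. Also, the average of $\|\Pi y-y\|^2$ over all permutations is
$$\frac1n\sum_v\|y-y(v)\mathbf 1\|^2\ge\|y-(Ey)\mathbf 1\|^2.$$
Applying these facts to $y=S_J[\mathbf p]x$ and summing over $\mathbf p$ proves the first two inequalities. The upper bound in (2.2) follows from (2.1), (1.2), and (1.4). For the lower bound, take $x$ to be an eigenvector for $\lambda_1$ and keep only the empty path. ∎

*The proof of Lemma 2.3.* Since $f\ge0$, we have $(Ef)^2\ge\pi_{\min}$. Pairing $(L-\gamma I)f$ with $\mathbf 1$ gives $Ef\le\theta$. Pairing it with $f$ gives $|\langle Lf,f\rangle-\gamma|\le\theta\gamma$. This proves (1), and it also proves (2) because $\langle Lf,f\rangle\le1/2$ by (1.2). If $\gamma\le1/(2t_{\rm rel})$, then every eigenvalue of $L$ is at distance at least $\gamma$ from $\gamma$. Hence $\theta\ge1$, which proves (3). ∎

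## Appendix B. Two Lemmas on Diffusion Ratios

For integers $s\ge0$ and $k\ge1$, we suppress the dependence on $f$ and write
$$\rho_k(s)=\frac{X_{s+k}}{X_s},\qquad\Gamma_{k,s}(f)=X_{s+k}\big(\rho_k(s+k)-\rho_k(s)\big)^2,$$
with $\Gamma_{k,s}(f)=0$ if $X_{s+k}=0$.

Suppose that $f\ge0$ is nonzero. Then $X_s\ge(Ef)^2>0$, and the sequence $X_s$ is nonincreasing. It is also log-convex, by the spectral theorem and the Cauchy–Schwarz inequality. Thus $\rho_k(s)$ is nondecreasing in $s$ and nonincreasing in $k$, and
$$\rho_1(s)\ge\tfrac12,\qquad\rho_k(s)^m\le\rho_{mk}(s)\quad(m\ge1).\tag{B.1}$$

The first lemma bounds the total of $\Gamma_{k,s}$ over the whole network, uniformly in $k$ and $s$.

**Lemma B.1.** *For every power of two $k\le2^J$ and every integer $s\ge0$,*
$$\sum_{\mathbf p\in\mathcal P_J}\Gamma_{k,s}(U[\mathbf p]x)\le2\|x\|^2.$$

*Proof.* On the cone $0\le b\le a$, let $\phi(a,b)=a+b^2/a$, with $\phi(0,0)=0$. This function is subadditive by the Cauchy–Schwarz inequality. It is also monotone for the coordinatewise order, because the cone is convex and the partial derivatives $1-b^2/a^2$ and $2b/a$ are nonnegative on it. Put $F(f)=\phi(X_s(f),X_{s+k}(f))$. By (1.2),
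$$0\le F(f)\le F(|f|)\le2\|f\|^2.$$

Write $k=2^i$, and let $a=X_s(f)$, $b=X_{s+k}(f)$, $c=X_{s+2k}(f)$. The filters commute with $K$ and satisfy
$$\sum_{j\le i}\Psi_j^2=I-K^k,\qquad\sum_{i<j\le J}\Psi_j^2+\Phi_J^2=K^k.$$
Removing the modulus and applying subadditivity within each of these two groups gives
$$\sum_{j=0}^JF(|\Psi_jf|)+F(\Phi_Jf)\ge\phi(a-b,b-c)+\phi(b,c)\ge F(f)+\Gamma_{k,s}(f).\tag{B.2}$$
For $0<b<a$, the last inequality follows from the identity
$$\frac{(b-c)^2}{a-b}+\frac{c^2}b-\frac{b^2}a=b\Big(\frac cb-\frac ba\Big)^2+(a-b)\Big(\frac{b-c}{a-b}-\frac ba\Big)^2.$$
If $b=0$ or $b=a$, then $c=b$, so $\Gamma_{k,s}(f)=0$ and the inequality is subadditivity.

Now apply (B.2) to $f=U[\mathbf p]x$ and sum over $|\mathbf p|<N$. The sum telescopes, and (1.3) yields
$$\sum_{|\mathbf p|<N}\Gamma_{k,s}(U[\mathbf p]x)\le\sum_{|\mathbf p|=N}F(U[\mathbf p]x)+\sum_{|\mathbf p|<N}F(S_J[\mathbf p]x)\le2\|x\|^2.$$
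Letting $N\to\infty$ completes the proof. ∎

The second lemma produces a quasimode from a nonnegative signal for which $\Gamma_{k,0}$ is small.

**Lemma B.2.** *Let $f\ge0$ be nonzero, and suppose that $1/4\le\rho_k(0)\le1/2$. Then there is $\gamma\in(0,1)$ with $\gamma\le(\log4)/k$ such that*
$$\|f\|^2\le6^4\,\theta(\gamma)^{-4}\,\Gamma_{k,0}(f).$$

*Proof.* By homogeneity, assume that $\|f\|=1$. Put $\beta=X_k$, $\lambda=\beta^{1/k}$, and $\gamma=1-\lambda$. Then $\gamma\le\log(1/\lambda)\le(\log4)/k$. Let $V=\|(K^k-\beta I)f\|^2=X_{2k}-\beta^2$, so that $\Gamma_{k,0}(f)=V^2/\beta\ge V^2$. The vector
$$g=\sum_{i=0}^{k-1}\lambda^{k-1-i}K^if$$
is nonnegative and satisfies $(L-\gamma I)g=-(K^k-\beta I)f$. Since $X_i\ge\beta$ for $i<k$,
$$\|g\|\ge\langle g,f\rangle\ge\frac{\beta(1-\beta)}\gamma\ge\frac1{6\gamma}.$$
Therefore $\theta(\gamma)\le6\sqrt V\le6\,\Gamma_{k,0}(f)^{1/4}$. ∎

## Appendix C. The Proof of Theorem 3.2

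Let $w_r=6^4\,2^{-r/4}+64r\,2^{-\sqrt r/6}$. We claim that every $f\ge0$ satisfies
$$X_{2\tau}(f)\le4(Ef)^2+\sum_{r\in\{1,2,4,\dots,\tau\}}w_r\sum_{i=0}^{2r-1}\Gamma_{\tau/r,\;i\tau/r}(f).\tag{C.1}$$
Granting the claim, apply it to $U[\mathbf p]x$ for every nonempty path, and bound the term of the empty path by $\|x\|^2$. Lemma B.1 and (1.4) give
$$\sum_{\mathbf p\in\mathcal P_J}X_{2\tau}(U[\mathbf p]x)\le\Big(5+4\sum_{r\in\{1,2,4,\dots\}}rw_r\Big)\|x\|^2=C\|x\|^2.$$
Since $Y_{2^J}\le\lambda_1^{2^J-2\tau}X_{2\tau}$ by (1.2), the theorem follows from (2.1).

To prove (C.1), we may assume that $f\neq0$. There are three cases.

**Case 1: $\rho_\tau(2\tau)\ge1/2$.** Since $\tau\ge2t_{\rm rel}$, we have $\lambda_1^\tau\le1/4$. Hence
$$\tfrac12X_{2\tau}\le X_{3\tau}\le(Ef)^2+\tfrac14X_{2\tau},$$
and so $X_{2\tau}\le4(Ef)^2$.

In the other two cases, $\rho_\tau(s)<1/2$ for all $0\le s\le2\tau$. For such $s$, let $\kappa(s)$ be the largest power of two $k$ with $\rho_k(s)\ge1/2$. By (B.1), $\kappa(s)$ exists. It is less than $\tau$ and nondecreasing in $s$. Moreover, $\rho_1(s)^{2\kappa(s)}\le\rho_{2\kappa(s)}(s)<1/2$, so
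$$\frac{X_{s+1}}{X_s}\le2^{-1/(2\kappa(s))}.\tag{C.2}$$

Let $k_0$ be the largest power of two with $k_0\le\tau$ and $\rho_{k_0}(0)\ge1/4$. Then $\rho_{k_0}(0)<1/2$. This is already known if $k_0=\tau$, and otherwise it follows from $\rho_{k_0}(0)^2\le\rho_{2k_0}(0)<1/4$.

**Case 2: $\kappa(\tau)\le k_0$.** Put $r=\tau/k_0$. By (C.2), $X_{2\tau}\le X_\tau\le2^{-r/2}X_0$. Let $\gamma$ be given by Lemma B.2 with $k=k_0$. The definition of $t_+$ and the inequality $\tau\ge32t_+$ give
$$\theta(\gamma)^{-4}\le e^{4t_+\gamma}\le2^{8t_+/k_0}\le2^{r/4}.$$
Thus $X_{2\tau}\le6^4\,2^{-r/4}\,\Gamma_{k_0,0}(f)$.

**Case 3: $\kappa(\tau)>k_0$.** Partition the integers $\tau\le s<2\tau$ into the sets $I_r=\{s:\kappa(s)=\tau/r\}$, where $r=2,4,\dots,\tau$. Since the sum of $r^{-1/2}$ over these $r$ is less than $3$, some $r$ has $|I_r|\ge\tau/(3\sqrt r)$. Fix this $r$, and put $k=\tau/r$ and $s=\min I_r$. By (C.2),
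$$X_{2\tau}\le2^{-|I_r|/(2k)}X_s\le2^{-\sqrt r/6}X_s.\tag{C.3}$$

Since $k_0<k<\tau$, we have $\rho_k(0)<1/4$. Let $l=\lceil s/k\rceil$, so that $l\le2r$ and $s\le lk\le s+k$. Then
$$\rho_k(lk)\ge\rho_k(s)\ge\tfrac12,\qquad X_{lk}\ge X_{s+k}\ge\tfrac12X_s.$$
The Cauchy–Schwarz inequality now gives
$$\sum_{i=0}^{l-1}\Gamma_{k,ik}(f)\ge\frac{X_{lk}}l\big(\rho_k(lk)-\rho_k(0)\big)^2\ge\frac{X_s}{64r}.$$
Together with (C.3), this proves (C.1) in the last case. ∎

## Appendix D. The Proof of Theorem 3.3

We first show that a quasimode keeps its shape as it moves through the network.

**Lemma D.1.** *Let $f$ be a nonnegative quasimode at frequency $\gamma$, with $\theta=\theta(\gamma)\le1/4$. Put $\lambda=1-\gamma$ and $q_{\mathbf p}=q_{j_1}(\lambda)\cdots q_{j_m}(\lambda)$. Then for all $J,m\geq 0$,*
$$\sum_{|\mathbf p|=m}q_{\mathbf p}^2=(1-\lambda^{2^J})^m,\qquad\Delta_m:=\Big(\sum_{|\mathbf p|=m}\|U[\mathbf p]f-q_{\mathbf p}f\|^2\Big)^{1/2}\le6m\theta.$$

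*Proof.* The identity follows from $\sum_{j\le J}p_j(\lambda)=1-\lambda^{2^J}$. For the inequality, we first prove that
$$\sum_{j=0}^J\big(q_j(t)-q_j(\lambda)\big)^2\le\frac{36(t-\lambda)^2}{\gamma^2}\qquad(0\le t\le1).\tag{D.1}$$
The left side is at most $2$, since it is the squared distance between two nonnegative vectors of norm at most one. This settles the case $|t-\lambda|\ge\gamma/4$.

Next let $0<t<1$, $j\ge1$, and $k=2^{j-1}$. We have $|p_j'(t)|\le kt^{k-1}$, and the AM–GM inequality gives $1-t^k\ge k(1-t)t^{(k-1)/2}$. Hence
$$4q_j'(t)^2=\frac{p_j'(t)^2}{p_j(t)}\le\frac{k\,t^{(k-3)/2}}{1-t}.$$
Summing over powers of two, $\sum_kkt^{k/2}\le2\sum_{i\ge1}t^{i/2}\le4\sqrt t/(1-t)$. Since $4q_0'(t)^2=1/(1-t)$, we obtain
$$\sum_{j\ge0}q_j'(t)^2\le\frac5{4t(1-t)^2}.$$
By Lemma 2.3, $\gamma\le2/3$. On the interval $|t-\lambda|\le\gamma/4$ we therefore have $t\ge1/6$ and $1-t\ge3\gamma/4$, so the last bound is at most $14/\gamma^2$. Integrating along this interval completes the proof of (D.1).

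By (D.1) and the spectral theorem, $\sum_j\|\Psi_jf-q_j(\lambda)f\|^2\le36\theta^2$. Since $q_{\mathbf p}q_j(\lambda)f\ge0$ and the modulus is nonexpansive,
$$\big\|\,|\Psi_jU[\mathbf p]f|-q_{\mathbf p}q_j(\lambda)f\big\|\le\|\Psi_j(U[\mathbf p]f-q_{\mathbf p}f)\|+q_{\mathbf p}\|\Psi_jf-q_j(\lambda)f\|.$$
Taking the $\ell^2$ norm over $j$ and $|\mathbf p|=m$ gives $\Delta_{m+1}\le\Delta_m+6\theta$. Since $\Delta_0=0$, the lemma follows. ∎

*The proof of Theorem 3.3.* The claim is trivial unless $\theta=\theta(\gamma)\le1/4$. Let $f$ and $\lambda$ be as in Lemma D.1, and put $N=\lceil\theta^{-1/2}\rceil\le\frac32\theta^{-1/2}$. Since $Ef\le\theta$, Lemma D.1 gives
$$\sum_{|\mathbf p|<N}(\overline S[\mathbf p]f)^2\le\sum_{m<N}(\theta+6m\theta)^2\le36N^3\theta^2\le122\sqrt\theta.$$
The assumption on $J$ gives $\lambda^{2^J}\ge e^{-2\gamma2^J}\ge\theta^{1/4}$. By (1.3), (1.4), and Lemma D.1,
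$$\begin{aligned}\sum_{|\mathbf p|\ge N}(\overline S[\mathbf p]f)^2\le\sum_{|\mathbf p|=N}\|U[\mathbf p]f\|^2&\le2(1-\lambda^{2^J})^N+72N^2\theta^2\\&\le2\exp(-\theta^{-1/4})+162\,\theta\le83\sqrt\theta,\end{aligned}$$
where we used $e^{-u}\le u^{-2}$. Thus $\|\overline S_Jf\|^2\le210\sqrt\theta$, and (2.1) completes the proof. ∎

## Appendix E. The Proofs of Proposition 3.4 and Theorem 3.6

*The proof of Proposition 3.4.* Let
$$R=\sup_{\|x\|=1}\sum_{\mathbf p\in\mathcal P_{J+1}}Y_{2^J}(U[\mathbf p]x),$$
which is finite by (1.4). The paths in $\mathcal P_J$ contribute $\delta_J(x)$ to this sum. Split every other path just after its first entry equal to $J+1$. These paths contribute at most
$$R\sum_{\mathbf p\in\mathcal P_J}\|\Psi_{J+1}U[\mathbf p]x\|^2\le R\,\delta_J(x),$$
because $\|\Psi_{J+1}f\|^2=X_{2^J}(f)-X_{2^{J+1}}(f)\le Y_{2^J}(f)$. Thus $(1-\delta_J)R\le\delta_J$. Since $\delta_{J+1}\le\lambda_1^{2^J}R$ by (1.2), the first claim follows.

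Now suppose that $t_+/t_{\rm rel}\to\infty$. For each graph, choose $\gamma$ with $\gamma^{-1}\log(1/\theta(\gamma))\ge t_+/2$. By Lemma 2.3, $\log(1/\theta(\gamma))\ge t_+/(4t_{\rm rel})\to\infty$. Let $J$ be the least index with $\delta_J\le1-\varepsilon$. Theorem 3.3 shows that eventually $2^J>t_+/16$. Hence $\delta_{J+1}\le\varepsilon^{-1}\exp(-t_+/(16t_{\rm rel}))\to0$. ∎

*The proof of Theorem 3.6.* Since $\mathcal D\ge1$, the lower bound is trivial if $\theta_*\ge1/4$. Otherwise, take any $\gamma$ with $\theta=\theta(\gamma)\le1/4$ and let $J\to\infty$ in Lemma D.1. This gives
$$\mathcal D\ge\sum_{m\ge0}(1-6m\theta)_+^2\ge\frac1{18\theta}.$$

For the upper bound, let $T$ be the least power of two with $T\ge3t_{\rm rel}$, so that $\lambda_1^T\le1/8$. Since $\|U_Jx\|$ is nondecreasing in $J$, we may assume that $2^J\ge T$. Let $f\ge0$ be nonzero.

If $\rho_T(0)\ge1/4$, then $\frac14X_0\le X_T\le(Ef)^2+\frac18X_0$. Otherwise, the largest power of two $k$ with $\rho_k(0)\ge1/4$ is less than $T$. It satisfies $\rho_k(0)<1/2$ by (B.1), so Lemma B.2 applies. In either case,
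$$\|f\|^2\le8(Ef)^2+6^4\theta_*^{-4}\sum_{k\in\{1,2,4,\dots,T/2\}}\Gamma_{k,0}(f).$$
Summing over the nonempty paths and using Lemma B.1 gives $\mathcal D\le9+2\cdot6^4\theta_*^{-4}\log_2T$. Since $T\le6t_{\rm rel}$, the result follows. ∎

## Appendix F. The Proof of Theorem 4.1

By Theorem 3.1, $t_{\rm inv}\asymp t_++t_{\rm rel}$, so it suffices to estimate $t_+$.

**The upper bound.** Let $f$ be a nonnegative quasimode at frequency $\gamma$. By Lemma 2.3 and Jensen's inequality for the probability measure $f^2\pi$,
$$2\log\frac1{\theta(\gamma)}\le-2\log Ef\le E(f^2\log f^2)\le t_{\rm LS}\langle Lf,f\rangle\le2\gamma\,t_{\rm LS}.$$
Thus $t_+\le t_{\rm LS}$. Since also $t_{\rm rel}\le t_{\rm LS}/2$, the upper bound follows.

**The bound $\log\log n$.** Let $f$ be the indicator of a vertex $v$ with $\pi(v)\le1/n$, so that $(Ef)^2\le X_0/n$. Put $g_s=K^sf\ge0$ and
$$\gamma_s=\frac{\langle Lg_s,g_s\rangle}{\|g_s\|^2}=1-\rho_1(2s)\in[0,\tfrac12].$$
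Expanding the square and using the monotonicity of $\rho_1$, we find that
$$\frac{\|(L-\gamma_sI)g_s\|^2}{\|g_s\|^2}=\rho_1(2s)\big(\rho_1(2s+1)-\rho_1(2s)\big)\le\gamma_s-\gamma_{s+1}.$$
If $4^s\le n/2$, then $\|g_s\|^2=X_{2s}\ge4^{-s}X_0\ge2(Eg_s)^2$, and therefore $\gamma_s\ge1/(2t_{\rm rel})$. For these $s$,
$$\gamma_s-\gamma_{s+1}\ge\gamma_s^2\,\theta(\gamma_s)^2\ge\gamma_s^2e^{-2\gamma_st_+}\ge\frac{e^{-t_+}}{4t_{\rm rel}^2}.$$
There are at least $\log_4(n/2)$ such integers $s\ge0$, and the left sides sum to at most $1/2$. Hence $\log_4(n/2)\le2t_{\rm rel}^2e^{t_+}$. Taking logarithms and using $t_{\rm rel}\ge1$ gives $\log\log n\lesssim t_++t_{\rm rel}$.

**The degree bound.** Let $G$ be simple and unweighted with degrees $d_u$, and let $f$ be the indicator of any vertex $v$. Since $L-\frac12I=-\frac12D^{-1}A$,
$$\theta(1/2)^2\le\frac{\|D^{-1}Af\|^2}{\|f\|^2}=\frac1{d_v}\sum_{u\sim v}\frac1{d_u}\le\frac1{d_{\min}}.$$
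Thus $t_+\ge\log d_{\min}$. ∎

## Appendix G. The Proofs of Lemma 4.3 and Theorem 4.2

*The proof of Lemma 4.3.* Since $\pi$ is uniform, we may work with unweighted $\ell^r$ norms. Put
$$a=\sqrt{d-1},\qquad\xi=(Af-2af)_+,\qquad\sigma=\frac1{4\log n},\qquad\frac1r=\frac12+\sigma.$$
Then $1<r<2$ and $1-a^{-2\sigma}\ge1-2^{-\sigma}\ge\sigma/2$. On ordered pairs of adjacent vertices, define $g(u,v)=f(u)-af(v)$.

**Step 1: steep edges are controlled by $\xi$.** For a vertex $v$, let
$$\mathrm{In}(v)=\Big(\sum_{u\sim v}g_+(u,v)^r\Big)^{1/r},\qquad\mathrm{Out}(v)=\Big(\sum_{w\sim v}g_+(v,w)^r\Big)^{1/r}.$$
We claim that
$$\mathrm{In}(v)\le a^{-2\sigma}\,\mathrm{Out}(v)+\xi(v).\tag{G.1}$$
This is trivial if no neighbor $u$ has $g(u,v)>0$. If at least two neighbors do, then the nonnegativity of $f$ gives
$$\mathrm{In}(v)\le\sum_{u\sim v}g_+(u,v)\le Af(v)-2af(v)\le\xi(v).$$
If exactly one neighbor $u$ does, then $\mathrm{In}(v)=g(u,v)$ and
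$$\sum_{w\sim v,\ w\ne u}g(v,w)=a^2f(v)-a\big(Af(v)-f(u)\big)\ge a\big(g(u,v)-\xi(v)\big).$$
The sum has $a^2$ terms, so by Hölder's inequality it is at most $a^{1-2\sigma}\mathrm{Out}(v)$. This proves (G.1).

Both $\mathrm{In}$ and $\mathrm{Out}$ have $\ell^r$ norm $\|g_+\|_r$. Minkowski's inequality applied to (G.1) therefore gives
$$\|g_+\|_r\le\frac2\sigma\|\xi\|_r.\tag{G.2}$$

**Step 2: the remaining edges force $Af$ to be large.** Let $h(z)=z+z^{r-1}$ for $0\le z\le1$. The function
$$\frac{h(z)}{1+z^r}=1-\frac{(1-z)(1-z^{r-1})}{1+z^r}$$
is increasing, and its value at $1/a$ is $\beta=(a+a^{r-1})/(1+a^r)\le1$. For $z\le1/a$, the concavity of $h$ gives $h(z)\ge az\,h(1/a)\ge az\,\beta(1+z^r)$. Hence, for all $z\in[0,1]$,
$$h(z)\ge\beta(1+z^r)-2(1-az)_+.$$
For an edge $\{u,v\}$ with $f(u)\ge f(v)$, take $z=f(v)/f(u)$ and multiply by $f(u)^r$ to obtain
$$f(u)^{r-1}f(v)+f(v)^{r-1}f(u)\ge\beta\big(f(u)^r+f(v)^r\big)-2f(u)^{r-1}g_+(u,v).$$
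This also holds if $f(u)=0$. Summing over edges and using Hölder's inequality with $d^{1-1/r}\le\sqrt d$, we get
$$\sum_vf(v)^{r-1}Af(v)\ge\beta d\|f\|_r^r-2\sqrt d\,\|f\|_r^{r-1}\|g_+\|_r.$$
The left side is at most $2a\|f\|_r^r+\|f\|_r^{r-1}\|\xi\|_r$. By (G.2),
$$(\beta d-2a)\|f\|_r\le\frac{5\sqrt d}\sigma\|\xi\|_r.$$

Since $d=a^2+1$, $a^2\ge2$, and $2-r=2r\sigma\ge2\sigma$,
$$\beta d-2a=\frac{(a^2-1)(a-a^{r-1})}{1+a^r}\ge\frac a3(1-a^{-2\sigma})\ge\frac{a\sigma}6.$$
As $a/\sqrt d\ge\sqrt{2/3}$, we conclude that $\|\xi\|_r\ge\sigma^2\|f\|_r/37$. Finally, $\|f\|_r\ge\|f\|_2$ and $\|\xi\|_r\le n^\sigma\|\xi\|_2=e^{1/4}\|\xi\|_2$. The lemma follows because $37\cdot16\,e^{1/4}<800$. ∎

*The proof of Theorem 4.2.* Put $a=\sqrt{d-1}$ and $\eta=(1600\log^2n)^{-1}$. Since $2a+\eta\le0.95\,d$, we have $t_{\rm rel}\le40$.

Suppose that $\theta=\theta(\gamma)\le1/4$, and let $f$ be a nonnegative quasimode at frequency $\gamma$. With $\mu=d(1-2\gamma)$,
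$$\zeta:=\|(A-\mu I)f\|=2d\gamma\theta\le2d\theta.$$
Since $Ef\le1/4$, the component of $f$ orthogonal to the constants has norm at least $1/2$. The spectral hypothesis therefore gives $\mu\le2a+\eta+2\zeta$. By Lemma 4.3,
$$2\eta\le\|(Af-2af)_+\|\le\zeta+(\mu-2a)_+\le3\zeta+\eta.$$
Thus $\theta_*\ge\eta/(6d)$.

Lemma 2.3 now gives $t_+\lesssim\log d+\log\log n$. The two upper bounds follow from Theorems 3.1 and 3.6, and the lower bound on $t_{\rm inv}$ follows from Theorem 4.1. ∎

## Appendix H. The Proof of Proposition 4.4

Put $b=d-1$, $\beta=b^{-3/4}$, and $\mu=(\beta^{-1}+b\beta)/d$. Since $d(1-\mu)=(b^{3/4}-1)(b^{1/4}-1)>0$, we have $\mu<1$. The expression $(w+b\beta)/(w+b)$ is less than $\mu$ at $w=1$ and tends to $1$ as $w\to\infty$. We choose $w>1$ so that it equals $\mu$. In the rest of the proof, all matrices and norms refer to $\widetilde G$.

By the variational characterization of the spectral gap, the reweighting increases $t_{\rm rel}$ by a factor of at most $w$. Also, $\pi_{\min}\ge1/(wn)$. Thus (2.2) gives $t_{\rm inv}(\widetilde G)\le C_d\log n$.

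For the lower bound, we may assume that $n$ is large, since $t_{\rm inv}\ge1$. Let $\ell(v)$ be the number of edges on a shortest path from $v$ to an endpoint of the reweighted edge. Let $R\ge1$ be the largest integer for which $2R+4$ is less than the girth. The vertices with $\ell\le R+1$ then induce a tree, with $2b^i$ vertices at level $i$. Define
$$f(v)=\begin{cases}\beta^{\ell(v)}&\text{if }\ell(v)\le R,\\0&\text{otherwise.}\end{cases}$$

By the choice of $\mu$ and $w$, the vector $(D^{-1}A-\mu I)f$ vanishes outside levels $R$ and $R+1$. On those levels, its entries have absolute value at most $\beta^R$. With $\gamma=(1-\mu)/2$, we have $L-\gamma I=-\frac12(D^{-1}A-\mu I)$, and hence
$$\theta(\gamma)^2\le C_d\,b^R\beta^{2R}=C_d\,b^{-R/2}.$$
Therefore $t_+\ge c_dR-C_d'$ for constants $c_d,C_d'>0$ depending only on $d$. Since $R\ge\frac{c_0}2\log n-3$, Theorem 3.1 completes the proof. ∎
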